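# INTRINSIC MEANS ON RIEMANNIAN MANIFOLDS: THE OPTIMAL RADIUS UNDER CURVATURE AND INJECTIVITY BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider complete Riemannian manifolds of dimension $d\ge2$ with sectional curvatures in $[\kappa,C]$, $C>0$, and injectivity radius at least $L$, where $\pi/\sqrt C<L<\infty$, and $L<\pi/\sqrt\kappa$ if $\kappa>0$. The largest radius is found for which every distribution supported in an open ball of that radius, on every such manifold, has a unique intrinsic mean and an asymptotically normal sample mean. For each smaller ball, the best lower bound on the Hessian of the Fréchet function at the mean is obtained. As an application, in nonnegative curvature a quarter of the injectivity radius suffices, with no upper curvature bound, and the factor $1/4$ is optimal.

*2020 Mathematics Subject Classification.* Primary 62R30; Secondary 53C20, 62E20.

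*Key words and phrases.* Intrinsic mean, injectivity radius, Hessian comparison, asymptotic dispersion.

## 1. Introduction

Inference for the location of data on a manifold usually requires the mean to be unique and the function it minimizes to have a nonsingular Hessian. Let $(M,g)$ be a complete connected Riemannian manifold of dimension $d\ge2$, with distance $d_g$, open balls $B(p,r)$ and closed balls $\bar B(p,r)$. A compactly supported probability measure $Q$ has the **Fréchet function**

$$F(q)=\int_M d_g^2(q,x)\,Q(dx).\tag{1.1}$$

An **intrinsic mean** $\mu_I$ is a minimizer of $F$ over all of $M$. A **sample intrinsic mean** $\mu_{nI}$ is an intrinsic mean of the empirical distribution of an iid sample $X_1,\dots,X_n$ from $Q$. Write $\Lambda$ for the Hessian of $F$ at $\mu_I$ and $\Sigma$ for the covariance matrix of $2\exp_{\mu_I}^{-1}X_1$. The limit theorem of interest ([3, 4]) is

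$$\sqrt n\,\exp_{\mu_I}^{-1}\mu_{nI}\xrightarrow{\mathcal L}N(0,\Lambda^{-1}\Sigma\Lambda^{-1}).\tag{1.2}$$

Let $C>0$ bound the sectional curvatures from above, and put $r_*=\min\{\mathrm{inj}(M),\pi/\sqrt C\}$. Extending Karcher [11], Kendall [12] showed that a distribution in a ball of radius $r_*/2$ has a unique mean relative to that ball. Bhattacharya and Bhattacharya [3] proved that $\Lambda$ is positive definite, and obtained (1.2), when the support lies in $B(\mu_I,r_*/2)$. Afsari [1] proved global uniqueness, and his argument gives the nonsingularity of $\Lambda$ for any center. We aim (i) to decide exactly how far the radius $r_*/2$ can be enlarged when a lower curvature bound is also known, (ii) to find the best bounds on $\Lambda$ and on the asymptotic dispersion, and (iii) to remove the upper curvature bound for nonnegatively curved manifolds.

Nothing can be gained if $\mathrm{inj}(M)\le\pi/\sqrt C$ (Remark 5.2). We therefore call a triple of real numbers $(\kappa,C,L)$ **admissible** if

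$$C>0,\qquad \pi/\sqrt C<L<\pi/\sqrt\kappa,\tag{1.3}$$

where $\pi/\sqrt\kappa=\infty$ for $\kappa\le0$. Let $\mathcal M_d(\kappa,C,L)$ be the class of complete connected $d$-manifolds with sectional curvatures in $[\kappa,C]$ and $\mathrm{inj}(M)\ge L$. Let $\mathrm{sn}_\kappa$ solve $y''+\kappa y=0$, $y(0)=0$, $y'(0)=1$, and put $\mathrm{ct}_\kappa=\mathrm{sn}_\kappa'/\mathrm{sn}_\kappa$. Define $\ell\in(0,\pi/\sqrt C)$ by

$$\sqrt C\tan\frac{\sqrt C\,\ell}{2}=\mathrm{ct}_\kappa\Big(\frac{L-\ell}2\Big),\tag{1.4}$$

and, with $\mathrm{ct}_\kappa^{-1}$ denoting the inverse function, set

$$\rho=\begin{cases}\pi/(2\sqrt C)&\text{if }\ell\ge\pi/(2\sqrt C),\\[2pt] \ell+\mathrm{ct}_\kappa^{-1}\big(\sqrt C\tan(\sqrt C\,\ell)\big)&\text{otherwise.}\end{cases}\tag{1.5}$$

By Theorem 3.1, on every manifold of the class, a distribution supported in $B(p,\rho)$ has a unique intrinsic mean, $\Lambda$ is positive definite, and (1.2) holds. By Theorem 4.1, each of these conclusions fails in the class for every larger radius and every $d\ge2$. The radius $\rho$ exceeds $r_*/2$ if and only if

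$$\mathrm{ct}_\kappa\Big(\frac L2-\frac{\pi}{4\sqrt C}\Big)<\sqrt C.\tag{1.6}$$

For curvatures in $[-1,1]$, the radius $\pi/2$ is thus optimal for every finite $L>\pi$. For curvatures in $[0,1]$ and $L>\pi$, it is optimal exactly when $L\le2+\pi/2$, and $\rho\sim L/4$ as $L\to\infty$. Letting $C\to\infty$ gives the optimal radius $\mathrm{inj}(M)/4$ in nonnegative curvature (Theorem 5.1).

Later work on $\mathrm{CAT}(C)$ spaces, by Yokota [17], by Boukhateb, Brunel and Stromme [6], and by Schötz [15], who finds optimal constants in variance and contraction inequalities, concerns radii below $\pi/(2\sqrt C)$. The closest geometric work is that of Brocks [7], who estimates the convexity of distance functions under lower bounds on curvature and conjugate radius. We claim no priority for the limiting case $C=\infty$ of our comparison theorem (Theorem 2.2), or for the convexity radius bound which that case gives.

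Several of our tools are borrowed. Trigonometric functions of the distance are used in [12], and the deduction of uniqueness from nondegeneracy at all critical points follows [1]. Matrix Riccati comparison is treated in [9]. Extremal coefficients taking only two values are familiar from Krein [13]. Focal points without conjugate points go back to Gulliver [10], and logarithmic cutoffs are a standard way to preserve curvature inequalities (see [2]). For the classical comparison theorems and Klingenberg's lemma, see Petersen [14].

## 2. Injectivity radius and the Hessian of the distance

Fix an admissible triple. The left side of (1.4) minus the right side is negative at $\ell=0$ and tends to $+\infty$ as $\ell\to\pi/\sqrt C$. At any zero its derivative is $(C-\kappa)/2>0$. So $\ell$ exists, is unique, and depends continuously on the triple. Also, (1.6) is equivalent to $\ell<\pi/(2\sqrt C)$. Put

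$$a=\frac{L-\ell}2,\qquad b=\mathrm{ct}_\kappa(a)>0,\qquad k(t)=\begin{cases}C&\text{if }0\le t\le\ell,\\ \kappa&\text{otherwise.}\end{cases}\tag{2.1}$$

Let $S$ and $Y$ be the $C^1$ solutions of $y''+ky=0$ with $S(0)=Y'(0)=0$ and $S'(0)=Y(0)=1$. Then $YS'-Y'S=1$. Our **comparison function** is

$$u(t)=\begin{cases}Y(t)/S(t)&\text{if }0<t\le\ell+a,\\ -\mathrm{ct}_\kappa(L-t)&\text{if }\ell+a\le t<L.\end{cases}\tag{2.2}$$

Write $\psi(t)=tu(t)$, $\psi(0)=1$, and $K=-u'-u^2$.

**Lemma 2.1.** *(a) The function $u$ is $C^1$ and decreases strictly from $+\infty$ to $-\infty$. Its zero is $\rho$, and $\rho<\ell+a$.*

*(b) The function $K$ is continuous and nonincreasing, and equals $\kappa$ on $[\ell+a,L)$. On $(0,\ell+a)$,*

$$K=\frac{1-Y^2}{S^2},\qquad K'=-\frac{2Z}{S^3},\qquad Z(t)=(C-\kappa)S(\ell)\,\mathrm{sn}_\kappa\big((t-\ell)_+\big).\tag{2.3}$$

*(c) On $(0,\rho]$ one has $Y(t)S(t)<t$, and $\psi$ decreases strictly from $1$ to $0$ on $[0,\rho]$.*

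*Proof.* By (1.4), the solution $J=Y+bS$ is symmetric about $\ell/2$. It is a multiple of $\cos(\sqrt C(t-\ell/2))$ on $[0,\ell]$, and equals $\mathrm{sn}_\kappa(\ell+a-t)/\mathrm{sn}_\kappa(a)$ for $t\ge\ell$. Thus $J$ is positive on the interval $(-a,\ell+a)$, of length $L$, and vanishes at its ends. From $JS'-J'S=1$ we get $S>0$ on $(0,\ell+a]$ and $S(\ell+a)=\mathrm{sn}_\kappa(a)$.

Since $(Y/S)'=-S^{-2}$, both expressions in (2.2) have value $-b$ and derivative $-\mathrm{sn}_\kappa(a)^{-2}$ at $\ell+a$. The zero of $u$ is the first positive zero of $Y$, which is (1.5). This proves (a). By Sturm comparison, $\rho>\pi/(2\sqrt C)$ in the second case of (1.5), as asserted in Section 1.

Differentiation gives $K'=-2(S'-Y)/S^3$. The function $S'-Y$ vanishes on $[0,\ell]$. After $\ell$ it solves $y''+\kappa y=0$ with initial derivative $(C-\kappa)S(\ell)$. This proves (b).

On $(0,\ell]$ we have $Y'=-CS<0$. If $\ell<\rho$, then on $[\ell,\rho]$ the function $Y$ is a positive multiple of $\mathrm{sn}_\kappa(\rho-t)$, with $\rho-\ell<a<\pi/(2\sqrt\kappa)$. So $Y'<0$ on $(0,\rho]$, and there $(YS)'=1+2Y'S<1$. Finally $\psi'=(YS-t)/S^2$, which proves (c). □

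**Theorem 2.2.** *Let $M\in\mathcal M_d(\kappa,C,L)$ and $0<D=d_g(x,q)<L$. Then the Hessian of $d_g(x,\cdot)$ at $q$ is at least $u(D)I$ on the orthogonal complement of the gradient. Consequently, for $0\le D<L$,*

$$\mathrm{Hess}_q\,d_g^2(x,\cdot)\ge2\psi(D)I.\tag{2.4}$$

*The curvature bounds are needed only on $B(x,L)$.*

*Proof.* Let $\gamma$ be the unit speed geodesic with $\gamma(0)=x$ and $\gamma(D)=q$. In a parallel orthonormal frame normal to $\gamma$, let $R(t)$ be the Jacobi operator, so that $\kappa I\le R\le CI$. For $\sigma<t<\sigma+L$, let $H_\sigma(t)$ be the Hessian of $d_g(\gamma(\sigma),\cdot)$ at $\gamma(t)$. Then $H_\sigma'+H_\sigma^2+R=0$, and

$$-\mathrm{ct}_\kappa(\sigma+L-t)I\le H_\sigma(t)\le\mathrm{ct}_\kappa(t-\sigma)I.\tag{2.5}$$

The upper bound is the classical one. For the lower bound, take $t<\sigma'<\sigma+L$. The sum of the distances to $\gamma(\sigma)$ and $\gamma(\sigma')$ has a minimum at $\gamma(t)$. Apply the upper bound to the second distance and let $\sigma'\to\sigma+L$.

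If $D\ge\ell+a$, the assertion is (2.5). If $D\le\ell$, it is the classical bound $H_0(D)\ge\mathrm{ct}_C(D)I$.

Suppose $\ell<D<\ell+a$. Put $t_0=D-\ell$ and $\sigma=t_0-a<0$. Let $\tilde k=\kappa$ before $t_0$ and $\tilde k=C$ on $[t_0,D]$. Let $\alpha,\beta$ be the continuous solutions of $y'+y^2+\tilde k=0$ with

$$\alpha(t)=\mathrm{ct}_\kappa(t-\sigma),\qquad\beta(t)=\mathrm{ct}_\kappa(t)\qquad(0<t\le t_0).$$

Then $\alpha(t_0)=b$, and (1.4) gives $\alpha(D)=-b$. Also $\beta>\alpha$, so both are finite on $(0,D]$. The function $\beta$ is the logarithmic derivative of $S(D)Y(D-t)-Y(D)S(D-t)$. Hence $\beta(D)=u(D)$.

The matrices $U=\beta I-H_0$ and $V=\alpha I-H_\sigma$ satisfy

$$U'=R-\tilde kI-2\beta U+U^2,\qquad V'=R-\tilde kI-2\alpha V+V^2.$$

Moreover $U(0+)=0$. By (2.5), $V\ge0$ on $(0,t_0]$ and $V(D)\le0$.

Define a continuous function $\theta$ by $\theta=1$ on $(0,t_0]$ and $\theta'=-2(\beta-\alpha)\theta$ on $(t_0,D]$. Then $0<\theta\le1$, and $W=\theta V$ satisfies

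$$\begin{aligned}W'-\big(R-\tilde kI-2\beta W+W^2\big)={}&\big(\theta'+2(\beta-\alpha)\theta\big)V\\&+(1-\theta)(\tilde kI-R)+\theta(1-\theta)V^2.\end{aligned}\tag{2.6}$$

Before $t_0$ the right side is $2(\beta-\alpha)V\ge0$. After $t_0$ its first term vanishes and the other two are nonnegative. Hence $\Delta=W-U$ satisfies

$$\Delta'\ge\Psi\Delta+\Delta\Psi,\qquad\Psi=\tfrac12(W+U)-\beta I.$$

There is a constant $c$ with $2\Psi\le cI$ on $(0,D]$. The least eigenvalue $\lambda$ of $\Delta$ is locally Lipschitz, $\lambda(0+)\ge0$, and $\lambda'\ge c\lambda$ almost everywhere on $\{\lambda<0\}$. Gronwall's inequality gives $\lambda\ge0$. Thus $U(D)\le\theta(D)V(D)\le0$, that is, $H_0(D)\ge u(D)I$.

Since $\psi\le1$ and the radial eigenvalue of the Hessian of $d_g^2(x,\cdot)$ is $2$, (2.4) follows. □

## 3. Uniqueness and asymptotic distribution

**Theorem 3.1.** *Let $(\kappa,C,L)$ be admissible and $M\in\mathcal M_d(\kappa,C,L)$. Suppose $\mathrm{supp}(Q)\subseteq\bar B(p,r)$ with $0<r<\rho$. Then $Q$ has exactly one intrinsic mean. It lies in $\bar B(p,r)$ and is the only critical point of $F$ there. The convergence (1.2) holds, and*

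$$\Lambda\ge2r\,u(r)\,I,\qquad\mathrm{tr}(\Lambda^{-1}\Sigma\Lambda^{-1})\le u(r)^{-2}.\tag{3.1}$$

*The curvature bounds are needed only on $B(p,2L)$.*

An observation may lie at distance nearly $2r$ from the mean, where the right side of (2.4) can be negative. The next lemma allows us to average such terms.

**Lemma 3.2.** *(a) Let $\omega=1/S(\rho)$. Then $2\rho\le\rho+\frac\pi{2\omega}\le L$, and*

$$u(t)\ge\omega\tan\big(\omega(\rho-t)\big),\qquad0<t<\rho+\tfrac{\pi}{2\omega}.\tag{3.2}$$

*(b) Let $0<r<\rho$ and $m=\psi(r)$. There is $\Omega>0$ with $\Omega r<\pi/2$ such that*

$$u(t)-\frac mt\ge\Omega\tan\big(\Omega(r-t)\big),\qquad0<t\le2r.\tag{3.3}$$

*Proof.* (a) We have $K(\rho)=\omega^2$ and

$$\frac d{dt}\arctan\frac u\omega=-\omega\,\frac{u^2+K}{u^2+\omega^2}.\tag{3.4}$$

As $K$ is nonincreasing, this is at most $-\omega$ before $\rho$ and at least $-\omega$ after $\rho$. So $\arctan(u(t)/\omega)\ge\omega(\rho-t)$ on $(0,L)$. Letting $t\to0$ and $t\to L$ completes the proof of (a).

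(b) Note that $0<m<1$. Define

$$A(t)=\frac{t^3Z(t)}{S(t)^3},\qquad\xi(s)=\psi(s)\Big(1-\frac{s^2}{S(s)^2}\Big)_+$$

for $0<t<\ell+a$ and $0<s<\rho$. Thus $A\ge0$ and $K'=-2A/t^3$. We first show that

$$\xi(s)>0,\quad t\ge s,\quad K(t)>0\quad\Longrightarrow\quad t<\ell+a\ \text{ and }\ A(t)\ge2\xi(s).\tag{3.5}$$

If $\xi(s)>0$, then $S(s)>s$, which forces $\kappa<0$ and $\ell<s<\rho$. In particular $K(t)>0$ implies $t<\ell+a$ and $Y(t)>-1$. Since $A$ and $\xi$ are scale invariant, assume $\kappa=-1$. Then $b>1$ and $\tau=\tan(\sqrt C\ell/2)<1$. Further,

$$Y(\ell)=\frac{1-\tau^2}{1+\tau^2},\qquad -Y'(\ell)=CS(\ell)=\frac{2b}{1+\tau^2}\ge1.$$

So for $0\le z\le a$,

$$Y(\ell+z)\le\frac{(1-\tau^2)\cosh z-2\sinh z}{1+\tau^2},\qquad S(\ell+z)\le(\ell+z)\cosh z,\qquad Z(\ell+z)\ge\sinh z.$$

The first bound decreases in $z$ and is at most $-1$ at $z=\log3$. Hence $\cosh(t-\ell)<5/3$. With $\zeta=\tanh(s-\ell)$ we obtain

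$$A(t)\ge\frac{\tanh(t-\ell)}{\cosh^2(t-\ell)}\ge\frac9{25}\zeta.$$

On the other hand, $0<\psi(s)\le Y(s)\le(1-2\zeta)\cosh(s-\ell)$. Thus $\zeta<1/2$ and $\cosh(s-\ell)\le2/\sqrt3$. As $1-s^2/S(s)^2\le\zeta^2$,

$$2\xi(s)\le\frac4{\sqrt3}(1-2\zeta)\zeta^2\le\frac{\zeta}{2\sqrt3}\le\frac9{25}\zeta.$$

This proves (3.5).

Now let $w=u-m/t$ and $\Omega^2=-w'(r)=S(r)^{-2}-m/r^2$. This is positive by Lemma 2.1(c), and $w(r)=0$. Put

$$K_w=-w'-w^2=K+\frac{m(2\psi-1-m)}{t^2}.$$

On $(0,r]$ we have $K\ge\omega^2>0$ and $m\le\psi$. Using $t\psi'=\psi-t^2/S^2$ and (3.5) with $s=t$, we get

$$K_w'=\frac2{t^3}\Big[-A+m\Big(m-\psi+1-\frac{t^2}{S^2}\Big)\Big]\le\frac2{t^3}(\xi-A)\le0.$$

So $K_w\ge\Omega^2$ on $(0,r]$. The inequality is strict near $0$, where $K_w\to\infty$. The computation (3.4), applied to $w$, gives $\Omega r<\pi/2$ and proves (3.3) for $t\le r$.

For $r\le t\le2r$, put $v=\Omega\tan(\Omega(r-t))$ and $P=K-m(1-m)/t^2$. Then $P(r)=\Omega^2$ and

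$$(w-v)'=-\Big(w+v+\frac{2m}t\Big)(w-v)+\Omega^2-P-\frac{2m}tv.$$

Since $-v\ge\Omega^2(t-r)$, it suffices to prove

$$P(t)-P(r)\le\frac{2m\Omega^2(t-r)}t.\tag{3.6}$$

This is clear if $K(t)\le0$, so assume $K(t)>0$. We have

$$P(t)-P(r)\le K(t)-K(r)+\frac{2m(1-m)(t-r)}{r^2t},\qquad m\Omega^2\ge\frac{m(1-m)-\xi(r)}{r^2}.$$

Thus (3.6) follows from $K(r)-K(t)\ge2\xi(r)(t-r)/(r^2t)$. If $\xi(r)=0$, this holds by monotonicity. Otherwise (3.5) and $t\le2r$ give

$$K(r)-K(t)\ge\int_r^t\frac{4\xi(r)}{s^3}\,ds\ge\int_r^t\frac{2\xi(r)}{rs^2}\,ds=\frac{2\xi(r)(t-r)}{r^2t}.\qquad\square$$

*Proof of Theorem 3.1.* **A cosine inequality.** Let $\gamma:[0,T]\to M$ be a unit speed minimizing geodesic, and let $x\in\bar B(p,r)$. Write $D(t)=d_g(x,\gamma(t))$. We consider two settings:

- $(\nu,\sigma)=(\omega,\rho)$, with $D(t)<\rho+\pi/(2\omega)$ throughout;
- $(\nu,\sigma)=(\Omega,r)$, with $D(t)\le2r$ throughout.

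In either one, Theorem 2.2 and Lemma 3.2 give $D''\ge\nu\tan(\nu(\sigma-D))(1-D'^2)$ wherever $D>0$. Hence $h=\sin(\nu(\sigma-D))$ satisfies $h''+\nu^2h\le0$. If $\gamma$ passes through $x$, then $h'$ can only jump downward there. It follows that, for $\nu T<\pi$,

$$h(t)\cos\nu t-\nu^{-1}h'(t)\sin\nu t\ge h(0),\qquad0<t\le T,\tag{3.7}$$

because the left side is nondecreasing. Suppose $D=D(T)>0$, and let $\varphi$ be the angle at $\gamma(T)$ between the segments to $\gamma(0)$ and to $x$. Then (3.7) at $t=T$ reads

$$h(0)\le\sin(\nu(\sigma-D))\cos\nu T+\cos(\nu(\sigma-D))\sin\nu T\cos\varphi.\tag{3.8}$$

**Location of the minimizers.** Let $\gamma$ run from $p$ to $q$, and use the first setting.

Suppose first that $r<T\le\pi/(2\omega)$. We claim that $D'(T)=\cos\varphi>0$. Otherwise (3.8) gives

$$0<\sin(\omega(\rho-r))\le\sin(\omega(\rho-D))\cos\omega T,$$

so $D<\rho$. Along the segment from $x$ to $q$, the distance to $p$ is then less than $2\rho$. We may therefore exchange $p$ and $x$ in (3.8), obtaining

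$$0<\sin(\omega(\rho-r))\le\sin(\omega(\rho-T))\cos\omega D.$$

This is impossible for $T>r$. So $F$ has positive radial derivative wherever $r<d_g(p,q)\le\pi/(2\omega)$.

Suppose next that $\pi/(2\omega)<T\le2r$, and put $T'=\pi/\omega-T\in(0,T)$. We claim that $D(T')<D(T)$. If not, then

$$D(t)\le\min\{r+t,\ r+T'+T-t\}\le r+\frac\pi{2\omega}\qquad(0\le t\le T).$$

So (3.7) applies, and as $h(0)>0$ it shows that $h(t)/\sin\omega t$ is strictly decreasing. Since $\sin\omega T=\sin\omega T'$, we get $h(T)<h(T')$, that is, $D(T)>D(T')$. This contradiction proves the claim, and so $F(\gamma(T'))<F(q)$.

Finally, if $T>2r$ then $F(q)>r^2\ge F(p)$. Hence minimizers exist, and all lie in $\bar B(p,r)$.

**The Hessian at a critical point.** Let $q\in\bar B(p,r)$ be critical for $F$. Put $T=d_g(p,q)$ and $D=d_g(X_1,q)$. We claim that

$$E\big[D\tan(\Omega(r-D))\big]\ge0.\tag{3.9}$$

This is clear if $T=0$. If $T>0$, then on $\{D>0\}$ the second setting of (3.8) gives

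$$\tan(\Omega(r-D))+\tan(\Omega T)\cos\varphi\ge0.$$

Criticality gives $E(D\cos\varphi)=0$, and (3.9) follows. By (3.3), $\psi(D)-m\ge\Omega D\tan(\Omega(r-D))$, and this also holds at $D=0$. So (2.4) yields

$$\mathrm{Hess}_qF\ge2E\psi(D)\,I\ge2mI.\tag{3.10}$$

**Uniqueness.** Fix $r'\in(r,\rho)$. As $r+r'<L$, the function $F$ is smooth near $\bar B(p,r')$. Its gradient points strictly outward on the boundary. Its critical points in this ball lie in $\bar B(p,r)$, and by (3.10) they are nondegenerate local minima. Every trajectory of $-\nabla F$ in the ball thus converges to one of them. Their basins are disjoint relatively open sets covering a connected set, so there is only one critical point. It is $\mu_I$.

**The limit law.** The same conclusions hold for the empirical distribution. Its Fréchet function $F_n$ converges to $F$ almost surely in $C^2(\bar B(p,r'))$, so $\mu_{nI}\to\mu_I$. Expanding $\nabla F_n(\mu_{nI})=0$ in normal coordinates at $\mu_I$ gives (1.2), as in [4]. Since $\mathrm{tr}\,\Sigma=4F(\mu_I)\le4r^2$, (3.10) implies both parts of (3.1). □

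## 4. Optimality of the radius and of the bounds

**Theorem 4.1.** *Let $(\kappa,C,L)$ be admissible.*

*(a) Let $0<r<\rho$, and consider all distributions supported in closed balls of radius $r$ on manifolds in $\mathcal M_d(\kappa,C,L)$. For each $d\ge2$, the infimum of the least eigenvalue of $\Lambda$ is $2ru(r)$. The supremum of $\mathrm{tr}(\Lambda^{-1}\Sigma\Lambda^{-1})$, taken also over $d$, is $u(r)^{-2}$.*

*(b) Let $r>\rho$ and $d\ge2$. There are $M\in\mathcal M_d(\kappa,C,L)$, a point $o\in M$, and distributions $Q$ and $Q^*$ on $\bar B(o,r)$ with the following properties. The distribution $Q$ consists of $2d-1$ atoms and has at least two intrinsic means in the ball. The distribution $Q^*$ consists of $2d$ atoms and has the unique intrinsic mean $o$, with $\Sigma$ nonsingular and $\Lambda$ singular. For any measurable choice of sample means from $Q^*$,*

$$\sqrt n\,d_g(\mu_{nI},o)\to\infty\quad\text{in probability}.\tag{4.1}$$

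*In both parts one may take the manifolds diffeomorphic to $S^d$ if $\kappa\ge0$ and to $\mathbb R^d$ if $\kappa<0$, with curvatures strictly between $\kappa$ and $C$.*

We shall raise the curvature of a space form in thin tubes around several geodesics leaving $o$. Two tubes on the same geodesic could create conjugate points too early. If their directions are only nearly opposite and the tubes are thin enough, no geodesic stays in both for long, yet both affect the Hessian of $F$ at $o$.

Fix $0<r<\ell+a$ and $\varepsilon>0$. Choose an admissible triple $(\kappa_1,C_1,L_1)$ near $(\kappa,C,L)$ with $\kappa<\kappa_1<C_1<C$ and $L_1>L$, taking $\kappa_1<0$ if $\kappa<0$. A subscript $1$ refers to this triple. Choose a smooth $f:\mathbb R\to[0,C_1-\kappa_1]$ with compact support in $(0,\min\{\ell_1,r\})$, close in $L^1$ to the constant $C_1-\kappa_1$ on that interval. Define $S_f,Y_f$ like $S,Y$, with $\kappa_1+f$ in place of $k$. By continuous dependence, these choices can be made so that

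$$\bar u=Y_f(r)/S_f(r)\quad\text{satisfies}\quad|\bar u-u(r)|<\varepsilon.\tag{4.2}$$

There are $c>0$ and $0<\eta<\min\{\kappa_1-\kappa,C-C_1\}$ such that

$$\int_{\mathcal I}\big(y'^2-(\kappa_1+f+\eta)y^2\big)\ge c\int_{\mathcal I}y'^2\tag{4.3}$$

for every interval $\mathcal I$ of length $L$ and every $y\in H_0^1(\mathcal I)$. To see this, note that $\kappa_1+f\le k_1$. Symmetric decreasing rearrangement of $|y|$ about $\ell_1/2$ preserves $\int y^2$ and does not increase $\int(y'^2-k_1y^2)$. On the closed interval of length $L$ centered at $\ell_1/2$, the solution $J_1$ is positive, so this form has a positive first Dirichlet eigenvalue there. Take $\eta$ below that eigenvalue. As the coefficients are bounded, (4.3) follows.

Let $(M_0,g_0)$ be the simply connected space form of curvature $\kappa_1$, and let $o\in M_0$. Take finitely many unit vectors $v_i\in T_oM_0=\mathbb R^d$, no two on the same line. Put $c_i(t)=\exp_o(tv_i)$ and $x_i=c_i(r)$. In Fermi coordinates $(t,y)$ along $c_i$,

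$$g_0=N_0(y)^2dt^2+g^\perp,\qquad N_0(y)=\mathrm{sn}_{\kappa_1}'(|y|),$$

where $g^\perp$ is the metric of curvature $\kappa_1$ in the normal coordinates $y\in\mathbb R^{d-1}$. Fix a smooth nonincreasing function $\chi$ on $[0,\infty)$ with $\chi(0)=1$, $\chi'(0)<0$, and $\chi=0$ on $[1,\infty)$. Define $g_\delta$ by replacing $N_0$, along each segment $c_i([0,r])$, with

$$N_\delta=N_0-\tfrac12f(t)\,q_\delta(y),\qquad q_\delta(y)=|y|^2\,\chi\Big(\frac1\Gamma\log\Big(1+\frac{|y|^2}{\delta^2}\Big)\Big).\tag{4.4}$$

The change is confined to the tubes $t\in\mathrm{supp}f$, $|y|\le\delta e^{\Gamma/2}$. For fixed $\Gamma$ and small $\delta$, each tube is disjoint from the other tubes and from the other complete geodesics $c_j$. So $g_\delta$ is a smooth complete metric, and $g_\delta\to g_0$ in $C^1$ as $\delta\to0$.

**Proposition 4.2.** *If $\Gamma$ is large enough, then for all sufficiently small $\delta>0$ the metric $g_\delta$ has curvatures in $(\kappa,C)$ and injectivity radius at least $L$. Let $Q$ give mass $w_i$ to $x_i$, where $\sum w_iv_i=0$, and put $\Pi=\sum w_iv_iv_i^{\mathsf T}$. Then each $x_i$ is at distance $r$ from $o$, the point $o$ is critical for $F$, and*

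$$\mathrm{Hess}_oF=2\big(r\bar uI+(1-r\bar u)\Pi\big).\tag{4.5}$$

*Proof.* The slices $t=\text{const}$ are totally geodesic. Let $\mathbf n$ be their unit normal. For a unit vector $X$ tangent to a slice, the plane spanned by $X$ and $\mathbf n$ has curvature $-\mathrm{Hess}_{g^\perp}N_\delta(X,X)/N_\delta$. By the Gauss and Codazzi equations, every sectional curvature is a convex combination of such a number and $\kappa_1$.

The Euclidean Hessian of $q_\delta$ is $2\chi I+O(1/\Gamma)$, uniformly in $y$ and $\delta$, with $\chi$ evaluated as in (4.4). Hence

$$-\mathrm{Hess}_{g^\perp}N_\delta(X,X)/N_\delta=\kappa_1+f\chi+O(1/\Gamma)+o(1)\qquad(\delta\to0).$$

Fix $\Gamma$ large. For small $\delta$, all sectional curvatures at a point $(t,y)$ of a tube then lie in

$$[\kappa_1-\eta,\ \kappa_1+f(t)+\eta]\subset(\kappa,C).\tag{4.6}$$

Suppose the injectivity radius is less than $L$ along a sequence $\delta\to0$. By Klingenberg's lemma there are unit speed geodesics $\gamma_\delta$ which either form a loop of length less than $2L$ or have a conjugate point before time $L$. They must meet the tubes, since $g_0$ has no such geodesics. A subsequence therefore converges in $C^1[0,2L]$ to a $g_0$-geodesic $\gamma$.

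The Christoffel symbols are locally uniformly bounded, so the lengths of loops are bounded away from zero. Loops would thus give a $g_0$-geodesic loop of length at most $2L$, which is impossible.

It remains to exclude conjugate points. Either $\gamma|_{[0,L]}$ meets each $c_i$ at most once, or it lies in one $c_i$. In the first case put $\tilde f=0$. In the second, let $\tilde f(s)$ be the value of $f$ at the point $\gamma(s)$ of $c_i$. Since $L+\ell_1<2\pi/\sqrt{\kappa_1}$, this has the form $f(s_0\pm s)$ even when $c_i$ is closed.

Let $K_\delta(s)$ be the largest sectional curvature at $\gamma_\delta(s)$. By (4.6), the functions $e_\delta=(K_\delta-\kappa_1-\tilde f-\eta)_+$ are uniformly bounded and tend to zero at all but finitely many $s$. So $\|e_\delta\|_{L^1[0,L]}\to0$. Let $X\ne0$ be a normal field along $\gamma_\delta$ vanishing at $0$ and $L$, and put $y=|X|$. By (4.3), its index form is at least

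$$\big(c-L\|e_\delta\|_{L^1}\big)\int_0^Ly'^2,$$

which is positive for small $\delta$. This excludes conjugate points, so the injectivity radius is at least $L$.

Along $c_i$ the metrics $g_\delta$ and $g_0$ agree to first order. So $c_i$ remains a unit speed geodesic, and its Jacobi operator is $(\kappa_1+f)I$. The normal Jacobi fields vanishing at $r$ are parallel fields multiplied by

$$j=Y_f-\bar uS_f.\tag{4.7}$$

Thus the distance from $x_i$ has Hessian $-j'(0)I=\bar uI$ on $v_i^\perp$ at $o$. This gives (4.5). □

*Proof of Theorem 4.1.* For small $\theta>0$ take

$$v_0=e_1,\qquad v_{\pm i}=-\cos\theta\,e_1\pm\sin\theta\,e_i\quad(2\le i\le d).\tag{4.8}$$

Give $v_0$ the weight $\cos\theta/(1+\cos\theta)$ and divide the remaining weight equally. Then $\sum w_iv_i=0$, and $\Pi$ has eigenvalue $\cos\theta$ on $e_1$ and $(1-\cos\theta)/(d-1)$ on $e_1^\perp$. As $\theta\to0$, the corresponding eigenvalues $\lambda_\parallel$ and $\lambda_\perp$ of (4.5) tend to $2$ and $2r\bar u$. Note that $\bar u$ does not depend on $\theta$ or $\delta$.

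(a) By Theorem 3.1 the critical point $o$ is the intrinsic mean. Letting $\theta,\varepsilon\to0$ gives the first assertion. For the second, replace (4.8) by the vertices of a regular simplex with equal weights. Then $\Pi=I/d$ and $\Sigma=4r^2I/d$, so

$$\mathrm{tr}(\Lambda^{-1}\Sigma\Lambda^{-1})=r^2\Big(r\bar u+\frac{1-r\bar u}d\Big)^{-2}.$$

This tends to $u(r)^{-2}$ as $\varepsilon\to0$ and $d\to\infty$.

(b) Since $\rho\le L/2$, we may decrease $r$ so that $\rho<r<\min\{\ell+a,\pi/(2\sqrt\kappa)\}$. Make the choices above so that $\bar u<0$ and $r<\pi/(2\sqrt{\kappa_1})$. Then fix $\theta$ with $\lambda_\perp<0<\lambda_\parallel$, and let $Q$ be the resulting distribution.

Let $Q^*$ be $(1-w)Q$ plus an atom of mass $w$ at $o$, where $(1-w)\lambda_\perp+2w=0$. Write $F_\delta$ and $F_\delta^*$ for the two Fréchet functions in the metric $g_\delta$. For all small $\delta>0$,

$$\mathrm{Hess}_oF_\delta^*=\mathrm{diag}(\lambda^*,0,\dots,0),\qquad\lambda^*>0.\tag{4.9}$$

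We use two observations. First, $o$ is the unique minimizer of $F_0$ and of $F_0^*$. Indeed, by [1, Theorem 2.1], for a distribution in a ball of radius less than $r_*/2$, a critical point in that ball is the unique global minimizer. Consequently all minimizers of $F_\delta$ and $F^*_\delta$ tend to $o$ as $\delta\to0$. Second, $q_\delta$ is nondecreasing in $\delta$. So for small $0<\delta<\delta'$ we have $g_\delta\ge g_{\delta'}$, and

$$F_\delta\ge F_{\delta'},\qquad F^*_\delta\ge F^*_{\delta'},\qquad\text{with equality at }o.\tag{4.10}$$

Fix $\delta_0$ such that Proposition 4.2 applies to all $\delta\le\delta_0$.

**Nonuniqueness for $Q$.** The map $\mathrm{diag}(1,-1,\dots,-1)$ induces an isometry of $g_\delta$ which preserves $Q$ and has fixed set $c_0$. A unique mean would therefore lie on $c_0$. As $\lambda_\parallel>0$, the restriction of $F_{\delta_0}$ to $c_0$ has a strict minimum at $o$ on some neighborhood. By (4.10), so does $F_\delta$ on the same neighborhood. For small $\delta$, a unique mean would thus equal $o$. But $o$ is not a local minimizer, since $\lambda_\perp<0$. So $Q$ has at least two means, all of them near $o$.

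**Uniqueness for $Q^*$.** Use Fermi coordinates $z=(t,y)$ along $c_0$. The function $F^*_{\delta_0}$ is smooth near $o$ and even in $y$. By (4.9) and Taylor's formula, there is a constant $A_0$ such that near $o$,

$$F^*_{\delta_0}(z)-F^*_{\delta_0}(o)=\tfrac12\lambda^*t^2+O\big(|t|^3+|t||y|^2+|y|^4\big)\ge\tfrac14\lambda^*t^2-A_0|y|^4.\tag{4.11}$$

For fixed $\delta<\delta_0$,

$$q_{\delta_0}(y)-q_\delta(y)=A_\delta|y|^4+O(|y|^6),\qquad A_\delta=\Gamma^{-1}|\chi'(0)|\,(\delta^{-2}-\delta_0^{-2}).$$

For $z$ near $o$, the $g_\delta$-minimizing geodesic from $z$ to $x_0$ is a graph $s\mapsto(s,y_z(s))$. It depends smoothly on $z$, and $y_z\equiv0$ when $y=0$. Hence $y_z(s)=j(s)y+o(|y|)$ uniformly in $s$ as $z\to o$. Here $j$ is given by (4.7); it is positive on $[0,r)$ and independent of $\delta$. Comparing the lengths of this curve in the two metrics gives

$$d_{g_\delta}(x_0,z)-d_{g_{\delta_0}}(x_0,z)\ge\big(\tfrac12+o(1)\big)A_\delta|y|^4\int fj^4.$$

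The distances to the other atoms do not decrease. So there is $c'>0$, independent of $\delta$, such that $F_\delta^*-F^*_{\delta_0}\ge c'A_\delta|y|^4$ on a neighborhood of $o$ which may depend on $\delta$.

Choose $\delta_1<\delta_0$ with $c'A_{\delta_1}>A_0$. By (4.11), $o$ is the strict minimizer of $F^*_{\delta_1}$ on some neighborhood $\mathcal V$. By (4.10), the same holds on $\mathcal V$ for all $\delta<\delta_1$. For small $\delta$ all global minimizers of $F^*_\delta$ lie in $\mathcal V$, so $o$ is the only one. Fix $\delta$ small enough for both this conclusion and the preceding one.

**The sample means of $Q^*$.** Here $\Sigma=4r^2(1-w)\Pi$ is nonsingular, and $\Lambda$ is the singular matrix (4.9). Fix $R>0$, and let $F_n$ be the empirical Fréchet function in normal coordinates at $o$. On the event $\sqrt n\,d_g(\mu_{nI},o)\le R$, the equation $\partial_2F_n(\mu_{nI})=0$ and (4.9) imply that $\sqrt n\,|\partial_2F_n(0)|$ is bounded by a sequence tending to zero in probability. But $\sqrt n\,\partial_2F_n(0)$ converges in law to $N(0,\Sigma_{22})$, with $\Sigma_{22}>0$. So the probability of the event tends to zero, which is (4.1). □

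*Remark* 4.1. The convexity radius of a complete manifold is the minimum of its focal radius and $\mathrm{inj}(M)/2$ (Dibble [8]; see also [16, Corollary 1.5]). By Theorem 2.2 the focal radius is at least $\rho$ on $\mathcal M_d(\kappa,C,L)$, and in the examples with $\bar u<0$ it is less than $r$. Hence $\rho$ is also the infimum of the convexity radius over this class.

## 5. Application to manifolds of nonnegative curvature

A small region of large curvature makes $r_*$ small, whatever the injectivity radius. In nonnegative curvature this loss can be avoided.

**Theorem 5.1.** *Let $M$ be complete with nonnegative sectional curvature and $\mathrm{inj}(M)\ge L$, where $0<L<\infty$. If $\mathrm{supp}(Q)\subseteq\bar B(p,r)$ with $0<r<L/4$, then $Q$ has a unique intrinsic mean, (1.2) holds, and*

$$\Lambda\ge2\Big(1-\frac{4r}L\Big)I,\qquad\mathrm{tr}(\Lambda^{-1}\Sigma\Lambda^{-1})\le\frac{r^2}{(1-4r/L)^2}.\tag{5.1}$$

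*The first bound is optimal in each dimension $d\ge2$, and the second is optimal among bounds independent of $d$. For every $r>L/4$ and $d\ge2$, some positively curved metric on $S^d$ with injectivity radius at least $L$ carries distributions $Q$ and $Q^*$ as in Theorem 4.1(b).*

*Proof.* For all large $C$, the triple $(0,C,L)$ is admissible and $C$ bounds the curvatures on $B(p,2L)$. As $C\to\infty$ we have $\ell\to0$, $b=2/(L-\ell)\to2/L$, and $\tau=\tan(\sqrt C\ell/2)=b/\sqrt C\to0$. Therefore

$$S(\ell)\to0,\qquad S'(\ell)=Y(\ell)\to1,\qquad Y'(\ell)=-\frac{2b}{1+\tau^2}\to-\frac4L.$$

Both $S$ and $Y$ are affine after $\ell$. So $\rho\to L/4$, and $u(t)\to1/t-4/L$ for $0<t<L/2$. Apply Theorem 3.1 and let $C\to\infty$. The assertions on optimality follow from Theorem 4.1 with $\kappa=0$ and $C$ large. □

*Remark* 5.1. Some lower curvature bound is necessary. For $\kappa=-1$ and $C=1$, condition (1.6) never holds, so $\rho=\pi/2$ however large $L$ is. No fixed positive multiple of the injectivity radius therefore guarantees uniqueness on all complete manifolds.

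*Remark* 5.2. On no manifold can uniqueness hold for all distributions in balls of a radius $r>\mathrm{inj}(M)/2$. Points joined to $x$ by two minimizing geodesics are dense in the cut locus of $x$ (Bishop [5]). So there is such a pair at distance less than $2r$, and both midpoints are means of the uniform distribution on the pair. This settles the case $\mathrm{inj}(M)\le\pi/\sqrt C$ left out of (1.3). It includes the planar shape space $\Sigma_2^k$ studied in [3], where $C=4$, the injectivity radius is $\pi/2$, and the uniqueness radius is exactly $\pi/4$.
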